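\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{Importance Sampling Squared with a Bounded Number of Particles per Individual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Importance sampling squared (IS$^2$) uses independent importance weights in which an unbiased estimate stands in for the likelihood. For a panel of $n$ individuals, it needs order $n^2$ particles per parameter value to keep the inflation of the asymptotic variance bounded. We construct independent weights for which order $n$ particles suffice. They estimate the likelihood up to a constant by anchoring each individual's particles at a reference parameter. The law of large numbers, the central limit theorem and the standard error estimator are retained. The bound on the inflation factor holds for every $n$, uses only second moments and mean-square regularity in the parameter, and does not assume Gaussian noise. The linear rate is optimal in the worst case. The new weights can be negative, and we determine the cost of forbidding this, model by model, among schemes that are valid for all models. With $q$ bounded moments the worst-case cost of nonnegative weights has exact order $n^{q/(q-1)}$. This is $n^{4/3}$ under the fourth moment condition of the original theory.
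\end{abstract}

\section{Introduction}

The likelihood of a random effects model is a product of $n$ integrals, one for each individual. Tran, Scharth, Pitt and Kohn (2013) estimate each integral from $N$ particles and insert the product into an importance sampler for the parameter $\theta$. Their Theorem 1 gives a law of large numbers, a central limit theorem and a consistent variance estimator for this method, called IS$^2$. Their Theorem 3 gives its efficiency. If the error in the log-likelihood is Gaussian with variance $\gamma^2(\theta)/N$, and $N=\gamma^2(\theta)/\sigma^2$, then estimating the likelihood multiplies the asymptotic variance by the inflation factor $\exp(\sigma^2)$. Since $\gamma^2(\theta)$ is a sum of $n$ variances, each weight costs order $n^2$ particles.

Our main result, Theorem~\ref{th:main}, obtains an inflation factor of at most $\exp(\sigma^2)$ with $\gamma^2(\theta)$ replaced by a different quantity $\delta^2(\theta)$. It measures how much the normalized particle weights change between $\theta$ and a reference value $\theta_0$. In regular models $\delta^2(\theta)=O(n|\theta-\theta_0|^2)$, which is bounded where the posterior concentrates. The expected number of particles per individual therefore does not grow with $n$, and the cost of a posterior expectation with accuracy $\varepsilon$ falls from order $n^2/\varepsilon^2$ to order $n/\varepsilon^2$. Proposition~\ref{pr:minimax} shows that no method with the same access to the model has a better worst-case rate.

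The weights that achieve this are signed. Theorem~\ref{th:positive} shows that signs are in general necessary. It identifies a functional of the tails of the particle weights that bounds the cost of every generally valid nonnegative scheme from below. Wherever $\delta^2(\theta)$ is bounded, a nonnegative version of our estimator attains this bound up to a constant factor. Jacob and Thiery (2015) study when nonnegative unbiased estimators exist. Here they do exist, and the question is how much they cost.

Order $n$ particles per individual is also the standard scaling for pseudo-marginal Metropolis--Hastings (Andrieu and Roberts, 2009; Schmon et al., 2021), including with the adaptive particle numbers of Sherlock et al.\ (2026). Kuntz et al.\ (2022) study the gains from the product structure that IS$^2$ already uses. The correlated and block pseudo-marginal methods (Deligiannidis et al., 2018; Tran et al., 2016) reduce the cost by making successive estimates dependent. With ordinary Monte Carlo draws, their analyses lead to order $n^{3/2}$ particles per iteration. Markov chains on the joint space of parameters and latent variables can have linear cost under further conditions (Y\i ld\i r\i m et al., 2018; Ascolani and Zanella, 2024). We obtain linear cost with independent weights, so there is no burn-in or mixing condition, and the parallelism and simple standard errors of IS$^2$ remain available.

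The closest earlier idea is that a likelihood ratio is an expectation under the conditional law of the latent variables at $\theta_0$ (Thompson and Guo, 1991; Geyer, 1994). Y\i ld\i r\i m et al.\ (2018) and Essick and Farr (2022) use the fact that the noise in such a ratio shrinks as $\theta$ approaches $\theta_0$. If the particle weights have a known bound, rejection sampling turns this idea directly into a linear-cost estimator. We require neither a bound nor an exact conditional sampler.

The construction combines several known devices. It caps weights as in rejection control (Liu et al., 1998), and removes ratio bias with a size-biased first draw (Lahiri, 1951). It treats the weights as the cycle lengths of a renewal process (Meketon and Heidelberger, 1982; Bozzi, 2026), and corrects for the cap with a geometric series for a reciprocal (Lyne et al., 2015; Moka et al., 2019). Other ways to debias a ratio are given by Blanchet and Glynn (2015) and Deligiannidis et al.\ (2024). It is also known that importance weights need only be unbiased up to a constant (e.g.\ Vihola et al., 2020). Our contributions are the bounds on inflation and cost, uniform in $n$, and the matching lower bounds.

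\section{Latent variable models}

Let $p(\theta)$ be the prior density and $\pi(\theta)$ the posterior density on $\Theta\subset\mathbb{R}^d$. Let $g$ be a proposal density that is positive wherever $\pi$ is. We write $Pf=\int f\,dP$. A \emph{model} consists of probability measures $P_i$ and measurable functions $\omega_i\ge0$ such that
\begin{equation}\label{eq:model}
p(y|\theta)=\prod_{i=1}^n p_i(\theta),\qquad
p_i(\theta)=\int\omega_i(\theta,u)P_i(du)\in(0,\infty).
\end{equation}
A draw $u\sim P_i$ is a \emph{particle}. For panel data, $u$ is the random input used to generate the latent vector $\alpha_i$ from an importance density $h_i$, and $\omega_i=p(y_i|\alpha_i,\theta)p(\alpha_i|\theta)/h_i(\alpha_i|y,\theta)$. An arbitrary nonnegative unbiased likelihood estimator is the case $n=1$.

Fix $\theta_0\in\Theta$, for example the centre of $g$. Put $\mu_i=p_i(\theta_0)$ and $\bar\omega_i(\theta)=\omega_i(\theta,\cdot)/p_i(\theta)$, and define
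\begin{align*}
\sigma_i^2(\theta)&=P_i\big[\{\bar\omega_i(\theta)-1\}^2\big], & \gamma^2(\theta)&=\sum_i\sigma_i^2(\theta),\\
\rho_i^2(\theta)&=P_i\big[\{\bar\omega_i(\theta)-\bar\omega_i(\theta_0)\}^2\big], & \delta^2(\theta)&=\sum_i\rho_i^2(\theta).
\end{align*}
The triangle inequality gives $\delta(\theta)\le\gamma(\theta)+\gamma(\theta_0)$ in every model.

For an estimator $W(\theta)$ of a multiple of the likelihood, let $T(\theta)$ be the expected total number of particles drawn, and let
\[
\Lambda(\theta)=\E[W(\theta)^2]/\{\E W(\theta)\}^2 .
\]
This equals $\exp(\sigma^2)$ when $\log W$ is Gaussian with variance $\sigma^2$, and remains meaningful otherwise (Sherlock, 2024). The usual estimator multiplies $n$ independent sample means of sizes $N_i$, so
\begin{equation}\label{eq:usual}
\Lambda(\theta)=\prod_i\Big(1+\frac{\sigma_i^2(\theta)}{N_i}\Big)\ge1+\frac{\{\sum_i\sigma_i(\theta)\}^2}{T(\theta)} .
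\end{equation}
When the $\sigma_i$ are bounded away from zero, no allocation of its particles keeps $\Lambda$ bounded at a cost $o(n^2)$.

\section{The anchored IS$^2$ method}

The basic operation draws particles until their capped weights at $\theta_0$ fill an interval of fixed length. For individual $i$, choose a cap $B_i>0$ and a length $t_i\ge B_i$, neither depending on $\theta$. Write $b_i(u)=\min\{\omega_i(\theta_0,u),B_i\}$ and $\beta_i=P_ib_i>0$.

\begin{algo}[One block for individual $i$]\label{al:block}\leavevmode
\begin{enumerate}
\item Draw $u\sim P_i$ and accept it with probability $b_i(u)/B_i$. Repeat until a particle $u_0$ is accepted. Draw $V\sim\mathrm{U}(0,1)$ and set $S_0=Vb_i(u_0)$.
\item Draw $u_1,u_2,\dots$ independently from $P_i$ and set $S_j=S_{j-1}+b_i(u_j)$. Stop at the first index $\tau$ with $S_\tau\ge t_i$. Set $V'=(S_\tau-t_i)/b_i(u_\tau)$.
\item For a function $f$ of the particle, define
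\[
A(f)=\frac1{t_i}\Big\{Vf(u_0)+\sum_{j=1}^\tau f(u_j)-V'f(u_\tau)\Big\},
\qquad Z=A\big(\omega_i(\theta_0,\cdot)\big)-1 .
\]
\end{enumerate}
\end{algo}

The functional $A$ is nonnegative and $A(b_i)=1$. Hence $Z\ge0$, and $Z=0$ unless a particle in the block exceeds the cap. Lemma~\ref{le:block} in the Appendix shows that $\E A(f)=P_if/\beta_i$. The ratio $R=p_i(\theta)/\mu_i$ therefore solves $R=\E A(\omega_i(\theta,\cdot))-R\,\E Z$. Iterating this equation suggests
\begin{equation}\label{eq:series}
\widehat R_i(\theta)=\sum_{l=1}^k(-1)^{l-1}Z_1\cdots Z_{l-1}\,A_l\big(\omega_i(\theta,\cdot)\big),
\end{equation}
where $k$ is an odd positive integer and $(A_l,Z_l)$ come from independent blocks. The computation ends after the first block with $Z_l=0$, because all later terms vanish. Each particle is evaluated at no more than two parameter values. For $k=1$ the estimator is nonnegative.

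\begin{algo}[Anchored IS$^2$]\label{al:main}
Choose measurable functions $r_i(\theta)$ with positive integer values. Let $W(\theta)=\prod_i\overline R_i(\theta)$, where the factors are independent and $\overline R_i(\theta)$ averages $r_i(\theta)$ independent copies of \eqref{eq:series}. Independently for $j=1,\dots,M$:
\begin{enumerate}
\item Draw $\theta_j\sim g$ and generate $W(\theta_j)$.
\item Set $w_j=p(\theta_j)W(\theta_j)/g(\theta_j)$.
\end{enumerate}
Return $\widehat\varphi_A=\sum_j\varphi(\theta_j)w_j/\sum_jw_j$, or zero if the denominator vanishes.
\end{algo}

The first theorem shows that all the conclusions of Theorem 1 of Tran et al.\ (2013) carry over, however the method is tuned. Proofs are collected in the Appendix.

\begin{theorem}\label{th:valid}
For every model \eqref{eq:model} and every tuning,
\[
\E W(\theta)=C\,p(y|\theta)\quad\text{for all }\theta,\qquad
C=\prod_i\frac{1+(\mu_i/\beta_i-1)^k}{\mu_i}\in(0,\infty).
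\]
Suppose that $\E_\pi|\varphi|<\infty$, and let $M\to\infty$.
\begin{itemize}
\item[(i)] $\widehat\varphi_A\to\E_\pi\varphi$ almost surely.
\item[(ii)] If $\E_\pi\{(1+\varphi^2)\Lambda\pi/g\}<\infty$, then $\sqrt M(\widehat\varphi_A-\E_\pi\varphi)\stackrel{d}{\to}\mathcal N(0,\sigma_A^2(\varphi))$, where
\begin{equation}\label{eq:avar}
\sigma_A^2(\varphi)=\E_\pi\{(\varphi-\E_\pi\varphi)^2\Lambda\,\pi/g\}.
\end{equation}
\item[(iii)] Under the condition in (ii), $M\sum_j\{\varphi(\theta_j)-\widehat\varphi_A\}^2w_j^2/(\sum_jw_j)^2\to\sigma_A^2(\varphi)$ almost surely.
\end{itemize}
\end{theorem}

Setting $\Lambda\equiv1$ in \eqref{eq:avar} gives the asymptotic variance $\sigma_\IS^2(\varphi)$ of importance sampling with a known likelihood.

\subsection{The inflation factor and the number of particles}

\begin{assumption}\label{as:moment}
Numbers $K$ and $s_i$ are available with $P_i[\bar\omega_i(\theta_0)^2]\le K$ and $s_i\ge\mu_i$ for all $i$.
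\end{assumption}

\begin{assumption}\label{as:smooth}
A finite measurable function $\Delta\ge\delta^2$ is available, and $\E_g\Delta\le D$.
\end{assumption}

Write $a_i=s_i/\mu_i$ and $\bar a=n^{-1}\sum_ia_i$. The panel data conditions of Tran et al.\ (2013, supplement) bound the fourth moments of the weights, and bound $p_i(\theta)$ above and below. They imply Assumption~\ref{as:moment} with $K$ and the $a_i$ bounded in $n$.

Assumption~\ref{as:smooth} is the additional condition that we use. If $\rho_i(\theta)\le L|\theta-\theta_0|$, we may take $\Delta(\theta)=L^2n|\theta-\theta_0|^2$. Then $D$ is bounded in $n$ whenever $\E_g|\theta-\theta_0|^2=O(1/n)$, which is the usual scale of a proposal fitted to the posterior.

For $m\ge4$ and a measurable function $N(\theta)\ge0$, put $\kappa_m=1+3/\sqrt m$ and use the tuning
\begin{equation}\label{eq:tuning}
B_i=Km^2s_i,\qquad t_i=mB_i,\qquad r_i(\theta)=1+\big\lfloor N(\theta)/(Km^3)\big\rfloor .
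\end{equation}

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as:moment} holds, and use \eqref{eq:tuning}.
\begin{itemize}
\item[(i)] For every $n$, every odd $k$ and every $\theta$, with the convention $0/0=0$,
\[
\log\Lambda(\theta)\le\Big\{\frac{\kappa_m\delta(\theta)}{\sqrt{N(\theta)}}+\sqrt{n2^{-k}}\Big\}^2,
\qquad
T(\theta)\le\kappa_m\bar a\,n\{N(\theta)+Km^3\}.
\]
\item[(ii)] Suppose also that Assumption~\ref{as:smooth} holds. Given $\sigma^2>0$, take $N(\theta)=\kappa_m^4\Delta(\theta)/\sigma^2$ and an odd $k\ge\log_2(nm/\sigma^2)$. Then $\Lambda\le\exp(\sigma^2)$ everywhere. For every $\varphi$ with $\E_\pi\{(1+\varphi^2)\pi/g\}<\infty$, all parts of Theorem~\ref{th:valid} apply and
\[
\sigma_\IS^2(\varphi)\le\sigma_A^2(\varphi)\le\exp(\sigma^2)\,\sigma_\IS^2(\varphi).
\]
The expected number of particles per individual satisfies
\begin{equation}\label{eq:cost}
\frac{\E_gT}{n}\le\bar a\Big(\kappa_m^5\frac{D}{\sigma^2}+\kappa_mKm^3\Big).
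\end{equation}
\end{itemize}
\end{theorem}

For the original method, the counterpart of \eqref{eq:cost} is $\E_g\gamma^2/\sigma^2$, which has order $n$. The right side of \eqref{eq:cost} does not involve $n$. In particular, the logarithmic depth $k$ does not enter the cost bound. With $K$, $\bar a$ and $D$ bounded, the inflation factor can be made to tend to one while the number of particles per individual diverges arbitrarily slowly. By \eqref{eq:usual}, the usual estimator needs $N/n\to\infty$ for this.

\subsection{Optimality of the linear rate}

Let $v=\V_g(\pi/g)$ and take $\sigma^2=1$ and $m=4$. Apply Chebyshev's inequality to the centred numerator and to the denominator of $\widehat\varphi_A$. This gives $|\widehat\varphi_A-\E_\pi\varphi|\le\varepsilon$ with probability at least $3/4$ once
\[
M\ge32e\max\{1+v,\ \sigma_\IS^2(\varphi)/\varepsilon^2\}.
\]
When $K$, $\bar a$, $v$ and $\sigma_\IS^2(\varphi)$ are bounded and $\varepsilon\le1$, the total cost is $O(n(1+D)/\varepsilon^2)$.

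To compare this with other methods, call a randomized algorithm a \emph{black-box procedure} if it accesses the model in only two ways. It may draw a new particle from any $P_i$, and it may request $\omega_i(\theta',u)$ at any $\theta'$ for any particle $u$ already drawn for individual $i$. It sees only the requested values. Its choices may be adaptive, and it must stop almost surely. We charge for particles and allow evaluations for free.

\begin{proposition}\label{pr:minimax}
Let $D>0$, $n\ge2D$ and $0<\varepsilon\le1/3$. There are two models with a common prior, $\theta_0$, $g$, $\varphi$ and $\Delta$ that satisfy Assumptions~\ref{as:moment} and~\ref{as:smooth}, with $K=s_i=\mu_i=1$, $1+v\le e$ and $\sigma_\IS^2(\varphi)\le2e$, and that have the following property. Any black-box procedure that estimates $\E_\pi\varphi$ to within $\varepsilon$, with probability at least $3/4$ in both models, draws at least $nD/(33\varepsilon^2)$ particles on average in one of them.
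\end{proposition}

Thus for $D\ge1$ the joint dependence on $n$, $D$ and $\varepsilon$ cannot be improved, even by biased methods or by methods that reuse particles.

\subsection{The optimal cost of nonnegative weights}

Nonnegative weights are needed for resampling and for ordinary pseudo-marginal Metropolis--Hastings. An \emph{exact scheme} is a black-box procedure with input $\theta$ and output $W(\theta)$ such that, for every model \eqref{eq:model}, there is a constant $C\in(0,\infty)$ with $\E W(\theta)=Cp(y|\theta)$ for all $\theta$. A scheme may be tuned to one model, provided it stays valid for the others. The usual estimator is exact, and so is ours for every fixed tuning.

Call a vector $c\in(0,\infty)^n$ \emph{admissible at $\theta$} if
\[
\sum_{i=1}^n\frac{P_i\big[\{\bar\omega_i(\theta)-c_i\}_+^2\big]}{c_i}\le1 .
\]
Let $\C(\theta)$ be the infimum of $\sum_ic_i$ over admissible vectors, with $\inf\emptyset=\infty$.

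\begin{theorem}\label{th:positive}
Fix any model \eqref{eq:model}.
\begin{itemize}
\item[(i)] Every nonnegative exact scheme satisfies
\[
\Lambda(\theta)T(\theta)\ge\C(\theta)/4
\]
for all but countably many $\theta$. Hence, for any proposal $g$, the product of $\E_gT$ and the asymptotic variance \eqref{eq:avar} is at least $\frac14\{\E_\pi(|\varphi-\E_\pi\varphi|\,\C^{1/2})\}^2$.
\item[(ii)] Let $c$ be admissible at $\theta_0$. Let $s_i\ge\mu_i$, $\delta^2\le\Delta<\infty$ and $0<\sigma^2\le1$. In Algorithm~\ref{al:main} take
\[
k=1,\qquad B_i=t_i=2c_is_i,\qquad r_i(\theta)=\big\lceil\{24+20\Delta(\theta)/c_i\}/\sigma^2\big\rceil .
\]
Then $W\ge0$, $\Lambda\le\exp(\sigma^2)$ and $T(\theta)\le\sigma^{-2}\sum_ia_i\{200c_i+160\Delta(\theta)\}$. With the best $c$, $s_i=\mu_i$ and $\Delta=\delta^2$,
\[
T(\theta)\le\sigma^{-2}\{800+2880\,\delta^2(\theta)\}\,\C(\theta)\quad\text{for all }\theta .
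\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{co:rates}
Let $q\ge2$. If $P_i[\bar\omega_i(\theta_0)^q]\le K_q$ for all $i$, then $c_i=(nK_q)^{1/(q-1)}$ is admissible at $\theta_0$. So, under Assumption~\ref{as:smooth} with $K_q$, $D$ and the $a_i$ bounded, nonnegative weights achieve a bounded inflation factor at cost $O(n^{q/(q-1)})$. Conversely, for each $n\ge5$ there is a model with $K_q=2$, $\delta\equiv0$ and $\C(\theta)\ge(n/4)^{q/(q-1)}$ for all $\theta$.
\end{corollary}

With fourth moments the optimal nonnegative cost has order $n^{4/3}$. With only second moments it has order $n^2$, whereas signed weights cost order $n$ in the same models.

\begin{remark}
The lower bound in Theorem~\ref{th:positive} uses exactness for all models, including those that are discontinuous in $\theta$. It does not restrict methods whose validity depends on smoothness, or methods such as quadrature that choose the points $u$.
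\end{remark}

\subsection{Estimating the marginal likelihood}

Anchoring removes the level of the likelihood from the weights. To recover the marginal likelihood $p(y)$, it suffices to estimate that level once. Write $k=\infty$ when \eqref{eq:series} is continued until the first $Z_l=0$.

\begin{proposition}\label{pr:ml}
Use the setting of Theorem~\ref{th:main}(ii) with $k=\infty$. The series terminates almost surely and \eqref{eq:cost} holds. Let $\widehat L_0$ be the usual estimator of $p(y|\theta_0)$, computed independently with $N_0$ particles per individual. Then $\widehat p(y)=\widehat L_0M^{-1}\sum_jw_j$ is unbiased for $p(y)$, and
\[
\V\{\widehat p(y)/p(y)\}\le\exp\Big\{\frac{\gamma^2(\theta_0)}{N_0}+\frac{e^{\sigma^2}(1+v)}{M}\Big\}-1 .
\]
\end{proposition}

For $n\ge2$ and $\varepsilon\le1$, make the two terms in the exponent at most $(1-n^{-1/2})\varepsilon^2$ and $n^{-1/2}\varepsilon^2$. With the other constants fixed, the cost is
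\[
\{n\gamma^2(\theta_0)+O(n^{3/2}(1+v))\}/\varepsilon^2 .
\]
Under the Gaussian assumption of Tran et al.\ (2013), the original method needs $n\E_g\gamma^2\{e^{\sigma^2}(1+v)-1\}/(\sigma^2\varepsilon^2)$ particles for relative variance $\varepsilon^2$. This is at least $(1+ev)\,n\E_g\gamma^2/\varepsilon^2$. Our cost for this problem is still quadratic in $n$, but the quality of the proposal no longer affects its leading term.

\section{Practical guidelines for tuning}

The numbers $s_i$ can be obtained from a pilot run. Let $s_i$ be twice the mean of $J$ independent values of $\omega_i(\theta_0,u)$, so that $\E\bar a=2$. For independent nonnegative $X_j$, Maurer (2003) proves that $\Pr\{\sum_j(\E X_j-X_j)\ge x\}\le\exp\{-x^2/(2\sum_j\E X_j^2)\}$. This gives $\Pr(s_i<\mu_i)\le\exp\{-J/(8K)\}$. Hence $J\ge8K\log(n/\eta)$ makes all the $s_i$ valid with probability at least $1-\eta$. This cost is paid once for all $M$ weights. If the pilot fails, Theorem~\ref{th:valid} still applies for finite $k$ and any positive caps.

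It is not necessary to know $\Delta$. Let $\nu$ be the probability measure with density proportional to $(\varphi-\E_\pi\varphi)^2\pi^2/g$, so that the inflation factor is $\int\Lambda\,d\nu$. Suppose that $\int\exp(\delta^2/N_1)\,d\nu\le e$ for some $N_1$. By Theorem~\ref{th:main}(i) and Jensen's inequality, any constant $N\ge2\kappa_m^2N_1$ gives an inflation factor of at most $\exp(2\kappa_m^2N_1/N+n2^{1-k})$.

\section{Application to the mixed logit model}

Consider the mixed logit model, with the random effects drawn from their model distribution. Then $u$ is standard normal, and $\omega_i(\theta,u)$ is a product of logit probabilities. Each coefficient is a mean plus a standard deviation times a component of $u$, and $\theta$ collects the means and standard deviations. Suppose that $\Theta$ is bounded and convex, and that the covariates and the numbers of alternatives and occasions are bounded uniformly in $i$.

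Integrating over $|u|\le1$ shows that $p_i(\theta)\ge p_*>0$ uniformly. Since $\omega_i\le1$, Assumption~\ref{as:moment} holds with $K=1/p_*$, $s_i=1$ and $a_i\le1/p_*$. Differentiation gives $|\nabla_\theta\omega_i|\le L_0(1+|u|)$ for a constant $L_0$. The identity
\[
\bar\omega_i(\theta)-\bar\omega_i(\theta_0)
=\frac{\omega_i(\theta,\cdot)-\omega_i(\theta_0,\cdot)-\bar\omega_i(\theta_0)\{p_i(\theta)-\mu_i\}}{p_i(\theta)}
\]
then yields $\rho_i(\theta)\le L|\theta-\theta_0|$, with $L=L_0(1+\sqrt K)\{\E(1+|u|)^2\}^{1/2}/p_*$.

Theorem~\ref{th:main} therefore gives linear cost for any proposal with $\E_g|\theta-\theta_0|^2=O(1/n)$. In this example the cap is never exceeded, so the weights are also nonnegative. The signed correction is needed only for importance densities whose weights can exceed the cap.

\section{Conclusions}

For independent individuals, the quadratic cost of IS$^2$ comes from estimating the level of the likelihood afresh at each parameter value. Posterior expectations do not depend on that level. Removing it gives the same limit theory and at most the same inflation factor at the optimal linear cost. If the weights must be nonnegative, the cost is governed by $\C$.

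The gain relies on the product form \eqref{eq:model}, and we claim none for particle filters in state space models. The cost of finding $g$ and $\theta_0$ is not counted. The constants have not been optimized, and we have not studied numerically the panel size at which the method becomes faster.

\appendix
\section{Proofs}

In the first two lemmas we drop the index $i$ and write $X=\omega(\theta_0,\cdot)$, so that $PX=\mu$ and $b=\min(X,B)$. We use Wald's identities: if the $Y_j$ are i.i.d.\ and $\tau$ is an integrable stopping time, then $\E\sum_{j\le\tau}Y_j=\E\tau\,\E Y_1$ for integrable $Y_1$, and $\E(\sum_{j\le\tau}Y_j)^2=\E\tau\,\E Y_1^2$ for centred square-integrable $Y_1$.

\begin{lemma}\label{le:block}
A block has the following properties.
\begin{itemize}
\item[(i)] It draws $(B+t)/\beta$ particles on average, and $\E A(f)=Pf/\beta$ for integrable $f$.
\item[(ii)] If $Pf=0$, then
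\[
\E[A(f)^2]\le\Big(1+2\sqrt{\frac B{3t}}\Big)^2\frac{Pf^2}{t\beta}\le\frac{5Pf^2}{t\beta}.
\]
\item[(iii)] $\Pr(Z>0)\le(B+t)P(X>B)/\beta$, and $\zeta:=\E Z^2\le6P[(X-B)_+^2]/(B\beta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Step 1 uses $B/\beta$ particles on average, and $u_0$ has law $bP/\beta$. Almost surely $S_0<B\le t$. For $\lambda>0$ put $\psi=Pe^{-\lambda b}<1$. Then
\[
\E e^{-\lambda S_0}=\frac{1-\psi}{\lambda\beta},\qquad
\sum_{j\ge0}\E e^{-\lambda S_j}=\frac1{\lambda\beta}.
\]
By uniqueness of Laplace transforms, $\sum_{j\ge0}\Pr(S_j\in ds)=ds/\beta$ on $[0,\infty)$. In particular $\E\tau=\sum_{j\ge0}\Pr(S_j<t)=t/\beta$.

Let $h$ be bounded and measurable. Sum over the possible values $j$ of $\tau$, using the independence of $u_j$ and $S_{j-1}$ and the bound $b\le t$. This gives
\[
\E h(u_\tau,V')
=\frac1\beta\int_{b>0}P(du)\int_{t-b(u)}^t h\Big(u,\frac{s+b(u)-t}{b(u)}\Big)ds
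=\E h(u_0,V).
\]
The two boundary terms in $A(f)$ thus have the same law. They are integrable because $b\le B$, so Wald's first identity gives (i).

If $Pf=0$ and $Pf^2<\infty$, the sum in $A(f)$ has second moment $tPf^2/\beta$. Each boundary term has second moment $P(bf^2)/(3\beta)\le BPf^2/(3\beta)$. Minkowski's inequality gives (ii), where $(1+2/\sqrt3)^2<5$.

For (iii), $Z>0$ requires $X(u_j)>B$ for some $0\le j\le\tau$. The expected number of such indices is $(B/\beta+t/\beta)P(X>B)$. Next put $f_0=(X-B)_+$, so that $Z=A(f_0)$, and put $z=\E Z=Pf_0/\beta$. By the Cauchy--Schwarz inequality and $BP(X>B)\le\beta$,
\[
z^2\le Pf_0^2\,P(X>B)/\beta^2\le Pf_0^2/(B\beta).
\]
The function $f=f_0-zb$ satisfies $Pf=0$ and $A(f)=Z-z$. Since $Pb^2\le B\beta$,
\[
Pf^2=Pf_0^2-2z^2B\beta+z^2Pb^2\le Pf_0^2 .
\]
Part (ii) gives $\V(Z)\le5Pf_0^2/(B\beta)$. Adding $z^2$ completes the proof.
\end{proof}

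\begin{lemma}\label{le:series}
Let $R=P\omega(\theta,\cdot)/\mu$ and $z=\mu/\beta-1\ge0$. For odd $k$,
\[
\E\widehat R=R(1+z^k),\qquad \E|\widehat R|\le R(1+z)\sum_{l=0}^{k-1}z^l .
\]
If $\rho(\theta)$ and $\zeta$ are finite, then
\begin{equation}\label{eq:sd}
\frac{\V(\widehat R)^{1/2}}{\E\widehat R}
\le\Big(1+2\sqrt{\frac B{3t}}\Big)\frac{\mu\rho(\theta)}{\sqrt{t\beta}}
\Big(\sum_{l=0}^{k-1}\zeta^l\Big)^{1/2}+\zeta^{k/2}.
\end{equation}
The expected number of particles is at most $(B+t)/\beta$ times $\sum_{l=0}^{k-1}\Pr(Z>0)^l$.
\end{lemma}

\begin{proof}
By independence and Lemma~\ref{le:block}(i), the absolute value of term $l$ in \eqref{eq:series} has mean $R(1+z)z^{l-1}$. Summing with and without signs gives the first two claims.

Put $\Pi_l=Z_1\cdots Z_l$, $\Pi_0=1$ and $\xi_l=\mu A_l(\bar\omega(\theta)-\bar\omega(\theta_0))$. Then $\E\xi_l=0$ and $A_l(\omega(\theta,\cdot))/R=1+Z_l+\xi_l$. Since $\Pi_{l-1}(1+Z_l)=\Pi_{l-1}+\Pi_l$, the alternating sum telescopes:
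\begin{equation}\label{eq:telescope}
\widehat R/R=1+\Pi_k+\sum_{l=1}^k(-1)^{l-1}\Pi_{l-1}\xi_l .
\end{equation}
The terms of the last sum are martingale differences with second moments $\zeta^{l-1}\E\xi_1^2$, and $\E\Pi_k^2=\zeta^k$. Bound $\E\xi_1^2$ by Lemma~\ref{le:block}(ii). Minkowski's inequality and $\E\widehat R\ge R$ give \eqref{eq:sd}.

Finally, block $l$ is generated only if $Z_1,\dots,Z_{l-1}$ are all positive. This event is independent of block $l$, which gives the cost bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:valid}]
Lemma~\ref{le:series} and independence give $\E W(\theta)=Cp(y|\theta)$ and $\E|W(\theta)|\le C'p(y|\theta)$, where $C'<\infty$ does not depend on $\theta$. For $\pi$-integrable $h$, the variable $h(\theta_1)w_1$ is therefore integrable, and
\[
\E[h(\theta_1)w_1]=Cp(y)\E_\pi h,\qquad
\E[h(\theta_1)^2w_1^2]=C^2p(y)^2\E_\pi(h^2\Lambda\pi/g).
\]
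The rest follows the argument of Tran et al.\ (2013). The pairs $(\theta_j,w_j)$ are i.i.d., so the strong law with $h=\varphi$ and $h=1$ gives (i). The central limit theorem with $h=\varphi-\E_\pi\varphi$, together with Slutsky's theorem, gives (ii). For (iii), expand the square and apply the strong law to $w_j^2$, $\varphi(\theta_j)w_j^2$ and $\varphi(\theta_j)^2w_j^2$.
\end{proof}

The bounds on relative variance and cost in the two lemmas are unchanged when $X$, $B$ and $t$ are divided by $\mu$. In applying them we therefore take $\mu=1$. We also use
\begin{equation}\label{eq:product}
\log\Lambda(\theta)\le\sum_i\frac{\V(\widehat R_i)}{r_i(\theta)(\E\widehat R_i)^2},
\end{equation}
which follows from independence and $\log(1+x)\le x$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $i$. We have $PX^2\le K$, $B=a_iKm^2$, $t=a_iKm^3$ and $a_i\ge1$. Since $(x-B)_+\le x^2/(4B)$,
\[
\beta\ge1-\frac1{4m^2}\ge\frac{63}{64}.
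\]
Lemma~\ref{le:block}(iii) and Markov's inequality give
\[
\zeta\le\frac6{m^2\beta}\le\frac7{m^2}<\frac12,\qquad
\Pr(Z>0)\le\frac{m+1}{m^2\beta}<1 .
\]
We use the inequality $(1-x)^{-1/2}\le1+x$ for $0\le x\le1/2$, and the bound $8/m^2\le m^{-1/2}\le1/2$. They give
\[
\frac{1+2/\sqrt{3m}}{\sqrt{\beta(1-\zeta)}}
\le\Big(1+\frac2{\sqrt{3m}}\Big)\Big(1+\frac8{m^2}\Big)\le\kappa_m .
\]
Also $r_i(\theta)t\ge N(\theta)$. By \eqref{eq:sd}, term $i$ in \eqref{eq:product} is therefore at most
\[
\{\kappa_m\rho_i(\theta)N(\theta)^{-1/2}+2^{-k/2}\}^2 .
\]
The triangle inequality in $\mathbb R^n$ gives the bound on $\log\Lambda$.

By Lemma~\ref{le:series}, the expected cost of one copy of $\widehat R_i$ is at most
\[
\frac{B+t}{\beta\{1-\Pr(Z>0)\}}
\le\frac{(1+1/m)\,t}{1-1/m-5/(4m^2)}
\le\Big(1+\frac4m\Big)t\le\kappa_ma_iKm^3 .
\]
Multiplying by $r_i(\theta)\le1+N(\theta)/(Km^3)$ and summing over $i$ proves (i).

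With the choices in (ii), part (i) gives $\{\log\Lambda(\theta)\}^{1/2}\le\sigma/\kappa_m+\sigma/\sqrt m$. This is at most $\sigma$, because $1-1/\kappa_m=3/(\sqrt m+3)\ge1/\sqrt m$. Thus $1\le\Lambda\le\exp(\sigma^2)$, and \eqref{eq:avar} gives the variance bounds. Integrating the bound on $T$ against $g$ gives \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:minimax}]
Take $\Theta=\mathbb R$, a standard normal prior, $\theta_0=0$, $g=\mathcal N(0,1/(n+1))$ and $\varphi(\theta)=\sqrt{n+1}\,\theta$. For all $i$ let
\[
P_i=\mathcal N(\lambda,D/2),\qquad
\omega_i(\theta,u)=\exp\{\theta u-(1+D/2)\theta^2/2\}.
\]
The two models have $\lambda=0$ and $\lambda=\lambda_1:=3\varepsilon\sqrt{n+1}/n$.

In both, $\omega_i(0,u)=1$, $p_i(\theta)=\exp(\lambda\theta-\theta^2/2)$ and $\delta^2(\theta)=n(e^{D\theta^2/2}-1)$. With $\Delta=\delta^2$, the condition $n\ge2D$ gives
\[
\E_g\Delta=n\big[\{1-D/(n+1)\}^{-1/2}-1\big]\le D .
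\]
The posterior law of $\varphi$ is $\mathcal N(x,1)$, with $x=0$ in the first model and $x=3\varepsilon\le1$ in the second. Completing the square gives $1+v=e^{x^2}$ and $\sigma_\IS^2(\varphi)=e^{x^2}(1+x^2)$.

Reveal the particles themselves to the procedure, which can only help it. They are i.i.d., and the Kullback--Leibler divergence between their two possible laws is $\lambda_1^2/D\le18\varepsilon^2/(nD)$. For an almost surely finite sequential procedure, the expected sample size under the first law, multiplied by this divergence, is at least the Bernoulli divergence between the probabilities of any event determined at stopping (Kaufmann et al., 2016, Lemma 1).

The event that the estimate is at most $3\varepsilon/2$ has probability at least $3/4$ in the first model and at most $1/4$ in the second. Its Bernoulli divergence is at least $\frac12\log3$. The expected number of particles in the first model is therefore at least $nD\log3/(36\varepsilon^2)\ge nD/(33\varepsilon^2)$.
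\end{proof}

For the next lemma, let $\pi_{i,\theta}$ be the probability measure with density $\bar\omega_i(\theta)$ with respect to $P_i$. Given measurable sets $H_1,\dots,H_n$, say that a run \emph{hits $H$} if, for some $i$, it draws a particle for individual $i$ that lies in $H_i$.

\begin{lemma}\label{le:hit}
Fix a nonnegative exact scheme and a model. For all $\theta$ outside a countable set, and all sets $H_i$ with $\pi_{i,\theta}(H_i)<1$,
\[
\frac{\E[W(\theta)\,1\{\text{the run hits }H\}]}{\E W(\theta)}
\ge1-\prod_i\{1-\pi_{i,\theta}(H_i)\}.
\]
\end{lemma}

\begin{proof}
Fix an input $\theta'$. For each $j$, the law of the parameter value in the $j$th request of this run has at most countably many atoms. Exclude $\theta'$ and all these atoms, and let $\theta$ be any remaining point. The run with input $\theta'$ almost surely makes no request at $\theta$.

Define a second model by replacing $\omega_i(\theta,u)$ with zero for $u\in H_i$, at this single value of $\theta$. Its likelihood at $\theta$ is $p(y|\theta)\prod_i\{1-\pi_{i,\theta}(H_i)\}>0$, and is unchanged elsewhere. Run the scheme in both models with the same particles and auxiliary randomness.

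With input $\theta'$, the runs agree almost surely. The two models therefore have the same constant $C$. With input $\theta$, the runs agree whenever the original run does not hit $H$. The output in the second model is nonnegative, so
\[
\E[W(\theta)\,1\{\text{the run does not hit }H\}]
\le Cp(y|\theta)\prod_i\{1-\pi_{i,\theta}(H_i)\}.
\]
Dividing by $\E W(\theta)=Cp(y|\theta)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:positive}]
(i) Append to each particle an independent uniform coordinate on which $\omega_i$ does not depend. This changes neither $\C$ nor the law of a run. It allows us to choose subsets with any prescribed fraction of the measure of a given set.

Fix $\theta$ outside the exceptional set of Lemma~\ref{le:hit}, and drop it from the notation. Let $Q$ be the law of the run reweighted by $W/\E W$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
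(\E_QG)^2\le\Lambda\,\E G^2\qquad\text{for every }G\ge0 .
\end{equation}
Let $N_i$ be the expected number of particles for individual $i$. Lemma~\ref{le:hit}, with one set of measure $1/2$ and the others empty, shows that $N_i>0$. We may assume that $\Lambda$ and the $N_i$ are finite. The decision to draw a particle is independent of that particle. Hence, for $f\ge0$, the sum of $f$ over the particles drawn for individual $i$ has mean $N_iP_if$.

Put $c_i=4\Lambda N_i$ and $x_i=\bar\omega_i/c_i$. It suffices to show that $c$ is admissible, since $\sum_ic_i=4\Lambda T$.

We first show that $\sum_i\pi_i(x_i>1)<1/2$. Otherwise, choose $H_i\subset\{x_i>1\}$ with $\sum_i\pi_i(H_i)=1/2$. Then $P_i(H_i)\le\pi_i(H_i)/c_i$, so the run hits $H$ with probability at most $\sum_iN_iP_i(H_i)\le1/(8\Lambda)$. By \eqref{eq:cs}, the $Q$-probability of a hit is at most $8^{-1/2}<0.36$. By Lemma~\ref{le:hit} it is at least $1-e^{-1/2}>0.39$, a contradiction.

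Now fix $\ell>0$. Put $f_i=\min\{(x_i-1)_+,\ell\}$ and $F=\sum_i\pi_if_i<\infty$. Let $G$ be the largest value of $f_i(u)$ over all individuals $i$ and all particles $u$ drawn for them, with $G=0$ if there are none. For $s\ge0$ we have $h(s):=\sum_i\pi_i(f_i>s)<1/2$. Lemma~\ref{le:hit} gives
\[
Q(G>s)\ge1-e^{-h(s)}\ge h(s)/2 .
\]
Integrating over $s$ gives $\E_QG\ge F/2$. On the other hand, $f_i\le x_i$, so
\[
\E G^2\le\sum_iN_iP_if_i^2\le\sum_iN_iP_i(x_if_i)
=\sum_i\frac{N_i}{c_i}\pi_if_i=\frac F{4\Lambda}.
\]
By \eqref{eq:cs}, $F^2/4\le F/4$, and so $F\le1$. Letting $\ell\to\infty$,
\[
\sum_i\frac{P_i[(\bar\omega_i-c_i)_+^2]}{c_i}
\le\sum_i\frac{P_i[\bar\omega_i(\bar\omega_i-c_i)_+]}{c_i}
=\sum_i\pi_i[(x_i-1)_+]\le1 .
\]
Thus $c$ is admissible. The last claim in (i) follows from the Cauchy--Schwarz inequality
\[
\int(\varphi-\E_\pi\varphi)^2\frac{\pi^2\Lambda}{g}\,d\theta\int gT\,d\theta
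\ge\Big(\int|\varphi-\E_\pi\varphi|\sqrt{\Lambda T}\,\pi\,d\theta\Big)^2,
\]
because countable sets have posterior probability zero.

(ii) Put $\chi_i=P_i[\{\bar\omega_i(\theta_0)-c_i\}_+^2]/c_i$, so that $\sum_i\chi_i\le1$. Fix $i$ and take $\mu=1$. The inequality $x^2\le(x-c_i)_+^2+2c_ix$ for $x\ge0$ gives
\begin{equation}\label{eq:third}
1\le PX^2\le3c_i .
\end{equation}
Since $B=t=2a_ic_i\ge2c_i$, we have $\beta\ge1-PX^2/(4B)\ge1/2$ and $B\beta\ge c_i$. Lemma~\ref{le:block}(iii) then gives $\zeta\le6\chi_i$. By \eqref{eq:sd} with $k=1$,
\[
\V(\widehat R_i)/(\E\widehat R_i)^2\le10\rho_i^2(\theta)/c_i+12\chi_i .
\]
After division by $r_i(\theta)$ and summation over $i$, each of the two terms contributes at most $\sigma^2/2$. Hence \eqref{eq:product} gives $\Lambda\le\exp(\sigma^2)$. A block costs at most $8a_ic_i$ particles on average, and $r_i(\theta)\le\{25+20\Delta(\theta)/c_i\}/\sigma^2$. This proves the first bound on $T$.

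The argument for \eqref{eq:third} applies at any parameter value, so $\C(\theta)\ge n/3$. It also shows that the vectors admissible at $\theta_0$ form a closed subset of $[1/3,\infty)^n$, so the infimum $\C(\theta_0)$ is attained. The best tuning therefore gives
\[
\sigma^2T(\theta)\le200\,\C(\theta_0)+160n\delta^2(\theta).
\]
Let $c$ now be admissible at $\theta$, and put $c_i'=4c_i+4\delta^2(\theta)$. Then
\[
P_i[\{\bar\omega_i(\theta_0)-c_i'\}_+^2]
\le2P_i[\{\bar\omega_i(\theta)-c_i\}_+^2]+2\rho_i^2(\theta).
\]
Dividing by $c_i'$ and summing shows that $c'$ is admissible at $\theta_0$. Thus $\C(\theta_0)\le4\C(\theta)+4n\delta^2(\theta)$. Substituting this and $n\le3\C(\theta)$ gives the second bound on $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:rates}]
Admissibility follows from $(x-c)_+^2/c\le x^qc^{1-q}$, and the cost bound then follows from Theorem~\ref{th:positive}(ii).

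For the converse put $x=(n/4)^{1/(q-1)}>1$. Let $X$ equal $x$ with probability $x^{-q}$, and equal $(1-x^{1-q})/(1-x^{-q})\in(0,1)$ otherwise. Then $\E X=1$ and $\E X^q\le2$. Take $\omega_i(\theta,u)=p_i(\theta)X(u)$ for any positive likelihood factors $p_i$, so that $\delta\equiv0$. If $c_i\le x/2$, then
\[
\E(X-c_i)_+^2/c_i\ge x^{1-q}/2=2/n .
\]
An admissible vector has at most $n/2$ such coordinates. Hence $\C(\theta)\ge nx/4=(n/4)^{q/(q-1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ml}]
The proof of Theorem~\ref{th:main} gives $\Pr(Z>0)<1$ and $\zeta<1/2$. The series therefore terminates almost surely, and its cost bound does not depend on $k$. By \eqref{eq:telescope} it also converges in mean square as $k\to\infty$ through odd values, to a limit with mean $p_i(\theta)/\mu_i$. Thus $\E W(\theta)=p(y|\theta)/p(y|\theta_0)$ and $\Lambda\le\exp(\sigma^2)$. Since $\E|W|\le\Lambda^{1/2}\E W$, the weights are integrable. Independence now gives $\E\widehat p(y)=p(y)$ and
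\[
\E\Big[\frac{\widehat p(y)^2}{p(y)^2}\Big]
=\prod_i\Big(1+\frac{\sigma_i^2(\theta_0)}{N_0}\Big)
\times\Big(1+\frac{\E_\pi(\Lambda\pi/g)-1}{M}\Big).
\]
The result follows from $\E_\pi(\pi/g)=1+v$ and $1+x\le e^x$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Annals of Statistics}, 37:697--725.
\item Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. \emph{Annals of Statistics}, 52:869--894.
\item Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Proceedings of the Winter Simulation Conference}.
\item Bozzi, T. (2026). Regenerative rejection sampling. arXiv:2603.12299.
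\item Deligiannidis, G., Doucet, A., and Pitt, M. K. (2018). The correlated pseudomarginal method. \emph{Journal of the Royal Statistical Society B}, 80:839--870.
\item Deligiannidis, G., Jacob, P. E., Khribch, E. M., and Wang, G. (2024). On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514.
\item Essick, R. and Farr, W. (2022). Precision requirements for Monte Carlo sums within hierarchical Bayesian inference. arXiv:2204.00461.
\item Geyer, C. J. (1994). On the convergence of Monte Carlo maximum likelihood calculations. \emph{Journal of the Royal Statistical Society B}, 56:261--274.
\item Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. \emph{Annals of Statistics}, 43:769--784.
\item Kaufmann, E., Capp\'e, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17(1):1--42.
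\item Kuntz, J., Crucinio, F. R., and Johansen, A. M. (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. \emph{Statistics and Computing}, 32:12.
\item Lahiri, D. B. (1951). A method of sample selection providing unbiased ratio estimates. \emph{Bulletin of the International Statistical Institute}, 33:133--140.
\item Liu, J. S., Chen, R., and Wong, W. H. (1998). Rejection control and sequential importance sampling. \emph{Journal of the American Statistical Association}, 93:1022--1031.
\item Lyne, A.-M., Girolami, M., Atchad\'e, Y., Strathmann, H., and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. \emph{Statistical Science}, 30:443--467.
\item Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4(1), Article 15.
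\item Meketon, M. S. and Heidelberger, P. (1982). A renewal theoretic approach to bias reduction in regenerative simulations. \emph{Management Science}, 28:173--181.
\item Moka, S. B., Kroese, D. P., and Juneja, S. (2019). Unbiased estimation of the reciprocal mean for non-negative random variables. \emph{Proceedings of the Winter Simulation Conference}.
\item Schmon, S. M., Deligiannidis, G., Doucet, A., and Pitt, M. K. (2021). Large-sample asymptotics of the pseudo-marginal method. \emph{Biometrika}, 108:37--51.
\item Sherlock, C. (2024). Variance bounds and robust tuning for pseudo-marginal Metropolis--Hastings algorithms. Preprint.
\item Sherlock, C., Golightly, A., and Lee, A. (2026). Robust, partially alive particle Metropolis--Hastings via the Frankenfilter. arXiv:2601.23173.
\item Thompson, E. A. and Guo, S. W. (1991). Evaluation of likelihood ratios for complex genetic models. \emph{IMA Journal of Mathematics Applied in Medicine and Biology}, 8:149--169.
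\item Tran, M.-N., Kohn, R., Quiroz, M., and Villani, M. (2016). The block pseudo-marginal sampler. arXiv:1603.02485.
\item Tran, M.-N., Scharth, M., Pitt, M. K., and Kohn, R. (2013). Importance sampling squared for Bayesian inference and model choice with estimated likelihoods. arXiv:1309.3339, revised version.
\item Vihola, M., Helske, J., and Franks, J. (2020). Importance sampling type estimators based on approximate marginal Markov chain Monte Carlo. \emph{Scandinavian Journal of Statistics}, 47:1339--1376.
\item Y\i ld\i r\i m, S., Andrieu, C., and Doucet, A. (2018). Scalable Monte Carlo inference for state-space models. arXiv:1809.02527.
\end{list}
\end{document}
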